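# Minimal quantum filters for a two-level atom driven by photons in several channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many real variables an exact recursive filter needs to track a two-level atom driven by $n\ge2$ photons. The atom starts in its ground state and all outputs are detected without loss. The pulse shapes are real and analytic on a common interval, and those in any one channel are linearly independent. Filters may be nonlinear and time-varying, subject to a piecewise Lipschitz condition.

For in-phase homodyne detection we give an exact formula for the least dimension. Its value is $n+2I-O(I^{0.7})$, where $I$ is the number of linearly independent subfamilies of the pulses. It is exactly $n+2(I-r-1)$ if the pulses are linear combinations of Gaussians and span a space of dimension $r$. For two counter-propagating photons, the ten matrix equations of Dong, Zhang and Amini reduce to four scalar equations. Four is optimal, except for one family of identical pulses where three is optimal. For distinct Gaussian pulses we also determine the least dimension under joint homodyne and photon-counting measurements, with a condition on the beam splitter.

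## 1 Introduction

A quantum filter [1] updates the state of an open system from a continuous measurement record. When the input carries a definite number of photons, the state of the system does not obey a closed equation, and the usual filters carry auxiliary matrices. Such hierarchies are known for one photon [2] and for Fock states [3]. For $n$ photons with different pulse shapes, the filter of [4] has $2^{n-1}(2^n+1)$ matrix equations. Dong, Zhang and Amini [5] considered a two-level atom that receives one photon from each side. They obtained ten coupled matrix equations for two homodyne detectors, and ten for a homodyne detector with a photon counter. Since a filter must run in real time, it is natural to ask how far these systems can be reduced.

Some reductions are known. With lossless detection, the matrices can be replaced by conditional vectors [6, 7]. Exact reduction by linear and operator-algebraic methods is developed in [8]. Nonlinear reduction is governed by Lie algebras, both classically [9, 10] and for quantum filters [11]. This approach has revealed low-dimensional manifolds of trajectories for several monitored systems [12, 13]. The existence of finite-dimensional filters for polynomial bosonic dynamics is studied in [14]. To our knowledge, these works do not determine the least dimension of a nonlinear filter for a multi-photon input.

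We determine it for the model of [5], extended to any number of photons and channels. Throughout, the atom starts in its ground state, detection is lossless, the pulses satisfy assumption (A) of section 2.1, and filters are regular in the sense of Definition 1. Let $r$ be the dimension of the span of the pulses. Let $I$ be the number of their linearly independent subfamilies, including the empty one.

- Under homodyne detection, the least dimension is $n+2(I-r-1)-\Delta$, where $\Delta$ is explicit and $0\le\Delta=O(I^{0.7})$. For linear combinations of Gaussians, $\Delta=0$ (Theorem 1). Thus the matroid of the pulse shapes governs the memory of the filter.
- For two counter-propagating photons under homodyne detection, the least dimension is four, apart from one explicit family of pulses where it is three (Corollary 1).
- For distinct Gaussians it is $2^{n+1}-n-2$. This remains true with one suitably placed homodyne detector and photon counters on the other outputs (Theorem 2).

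The lower bounds apply even to filters that compute only the excitation probability. The filters attaining them compute the whole conditional state. For distinct Gaussians, and for the four-variable filter, the upper bound is a count of the components of the conditional vector. The new points are the lower bounds and the exact dependence on the pulses. The number $I$ enters through a theorem of Postnikov, Shapiro and Shapiro [15].

Section 2 describes the model. Section 3 constructs the reduced filter and proves that it is minimal. Section 4 treats the pulse families of [5], and section 5 concludes. Two auxiliary facts are proved in the appendices.

*Notation.* Put $\sigma_-=|g\rangle\langle e|$, $\sigma_+=|e\rangle\langle g|$ and $h=[\sigma_-,\sigma_+]$. Let
$$R=\mathbb R[a_1,\dots,a_n]/(a_1^2,\dots,a_n^2),\qquad a_S=\prod_{j\in S}a_j,\qquad \omega=a_1\cdots a_n .$$
The coefficient of $\omega$ in $x\in R$ is $[x]$. Subscripts, as in $R_k$ and $R_{\ge k}$, select degrees. Power series in elements of $R_{\ge1}$ are finite sums. The symbol $\circ$ denotes Stratonovich integration. The Fibonacci numbers are $F_1=F_2=1$, $F_3=2,\dots$

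## 2 Preliminary

### 2.1 The atom and its input photons

The atom is on resonance and is coupled to $m\ge1$ channels through the operators $c_k\sigma_-$, with $c_k=\sqrt{\kappa_k}>0$. Put $\Gamma=\sum_k\kappa_k$. The atom starts in $|g\rangle$. There are $n\ge2$ photons, and photon $j$ travels in channel $k(j)$ with pulse shape $\xi_j\in L^2$. Up to normalization, the input state is $\prod_jB^*_{k(j)}(\xi_j)|0\rangle$. We assume the following.

**(A)** The pulses are real analytic on an interval $\mathcal T=(t_0,t_1)$, possibly unbounded, and vanish outside it. The pulses in any one channel are linearly independent.

The model of [5] has $m=n=2$ and $k(j)=j$. In that model, Gaussians satisfy (A), as do rising exponentials with a common end point.

### 2.2 Quantum filtering

Define
$$\ell_k(t)=\sum_{j:\,k(j)=k}\xi_j(t)a_j,\qquad \alpha=\sum_kc_k\ell_k,$$
$$L_k=\ell_k+c_k\sigma_-,\qquad K=-\tfrac\Gamma2\sigma_+\sigma_--\alpha\sigma_+ .$$
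By (A), the elements $\ell_k(t)$ span $R_1$ as $k$ and $t$ vary.

Suppose that the quadrature $Y_k=B_{k,\rm out}+B^*_{k,\rm out}$ of every output is measured. For a moment, regard the $a_j$ as real numbers and take as input the exponential vector of $(\ell_1,\dots,\ell_m)$. The unnormalized conditional state is then $\varphi(t)$ tensored with the exponential vector of the future input. Here $\varphi$ solves the linear Belavkin equation [1, 2]
$$d\varphi=K\varphi\,dt+\sum_kL_k\varphi\,dY_k,\qquad \varphi(t_0)=|g\rangle. \tag{1}$$

Our input is the coefficient of $a_1\cdots a_n$ in this exponential vector. By linearity, its filter is (1), read as an equation for $\varphi=\varphi_g|g\rangle+\varphi_e|e\rangle\in R^2$. The equation is triangular. Its iterated integrals converge in $L^2$ also when $t_0=-\infty$.

The conditional excitation probability is
$$P_e(t)=p_t(\varphi(t)),\qquad p_t(\varphi)=\frac{\|\varphi_e\|_t^2}{\|\varphi_g\|_t^2+\|\varphi_e\|_t^2}, \tag{2}$$
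where
$$\Big\|\sum_Sx_Sa_S\Big\|_t=\Big\|\sum_Sx_S\prod_{j\notin S}B^*_{k(j)}(\xi_j1_{(t,t_1)})|0\rangle\Big\| .$$
By (A), this is a norm for every $t\in\mathcal T$. It is continuous in $t$, different degrees are orthogonal, and $\|\omega\|_t=1$.

As in [5], the outputs may first be mixed by a real orthogonal matrix $O$. Put $M_i=\sum_kO_{ik}L_k$. Suppose that the outputs $i\le m'$ are homodyned and the others are counted. Between clicks, the sum in (1) becomes $\sum_{i\le m'}M_i\varphi\,dY_i$. A click in output $i$ replaces $\varphi$ by $M_i\varphi$. If $m'=m$, the mixing only rotates the record, so we may take $O$ to be the identity.

On records with no click up to time $t$, the physical law has a density with respect to Wiener measure proportional to the denominator of (2). This density is positive, because $\varphi_g$ has constant term $1$. On such records we may therefore work with Wiener measure.

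### 2.3 The dimension of a filter

Call a map *piecewise Lipschitz* if its domain is a countable union of sets on each of which it is Lipschitz. Such maps are closed under composition and do not increase Hausdorff dimension. They include locally Lipschitz maps and, by $C^1$ cell decomposition, semialgebraic maps [16, Chapter 7].

**Definition 1.** A *filter of dimension $d$* is a process $Z_t\in\mathbb R^d\times\mathbb N$, adapted to the record, such that for all $t<s$ in $\mathcal T$,
$$P_e(s)=H_{t,s}\big(Z_t,\ \text{increments of the record on }(t,s]\big)\quad\text{a.s.}$$
The maps $H_{t,s}$ are jointly measurable, and each $H_{t,s}(\cdot,y)$ is piecewise Lipschitz on its domain, which may depend on $y$.

The label in $\mathbb N$ is not counted. Stochastic differential equations driven by the record, with smooth coefficients and a smooth output, have the required regularity by the theory of stochastic flows [17]. Some regularity is needed, since any state can be coded measurably by one real number.

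### 2.4 The algebra of the pulse shapes

Put
$$b(t)=-\int_{t_0}^te^{\Gamma s/2}\alpha(s)\,ds,\qquad \beta(t)=e^{-\Gamma t/2}b(t).$$
The function $b$ is analytic and tends to $0$ at $t_0$. None of its $n$ coordinates vanishes identically. Let $A\subset R$ be the graded algebra generated by $1$ and all the $b(s)$. Then $A_1=\operatorname{span}\{\alpha(s)\}$ has dimension $r$.

**Lemma 1** ([15, Theorem 3]). *Let $v_1,\dots,v_n$ span a vector space $E$. The unital subalgebra of $R$ generated by the elements $\sum_j\lambda(v_j)a_j$, $\lambda\in E^*$, has dimension equal to the number of linearly independent subfamilies of $(v_j)$.*

The result is stated in [15] over $\mathbb C$, and complexification changes neither number. Take $v_j=c_{k(j)}\xi_j$. Point evaluations span $E^*$, so $\dim A=I$.

With spans taken over all $s\in\mathcal T$ and all channels $k$, define
$$Q=\operatorname{span}\{b(s)^2\},\qquad W=\operatorname{span}\{(b(s),b(s)^2)\},$$
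$$\Lambda=\operatorname{span}\big\{\big(e^{\Gamma s/2}\ell_k(s)/c_k+b(s),\ b(s)^2\big)\big\}\subset R_1\oplus Q .$$
Let $J$ be the ideal of $A$ generated by $Q$. Let $J'\subset J$ be the ideal of $A$ generated by
$$xq'-x'q,\qquad (x,q),(x',q')\in W. \tag{3}$$
Equivalently, $J'$ is generated by the elements $b(s)b(s')^2-b(s')b(s)^2$. Both ideals are homogeneous. The least dimension will turn out to be
$$D=\dim\Lambda+\dim J+\dim J'. \tag{4}$$

We shall use the following facts:
$$b\alpha\in Q,\qquad b^2\alpha,\ b^3\in J',\qquad J^2\subset J',\qquad \omega\in J,\qquad \omega\in J'\ \text{ if }n\ge3. \tag{5}$$
The first follows by differentiating $b^2$. Differentiating $b(s)b(s')^2-b(s')b(s)^2$ in $s'$ at $s'=s$ gives $b^2\dot b\in J'$, and integrating from $t_0$ gives $b^3\in J'$. Modulo $J'$ we then have $b(s)^2b(s')^2\equiv b(s)^3b(s')\equiv0$. Finally, $b(s)^n$ is a nonzero multiple of $\omega$ for some $s$.

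## 3 Minimal Filters with Multiple Measurements

The argument has three steps. We first find $D$ coordinates that close under (1). We then show that the conditional vector spreads in $D$ directions. Finally we show that the future values of $P_e$ determine the present conditional vector, so that no filter can discard any of these directions. The scheme of reachability and observability is that of nonlinear realization theory [9].

### 3.1 System reduction

Let all outputs be homodyned. Put $V=\sum_kc_kY_k$ and $u=e^{\Gamma t/2}\varphi_e/\varphi_g$. Since $\frac12\sum_kL_k^2=\frac12\sum_k\ell_k^2+\alpha\sigma_-$, the Stratonovich form of (1) gives
$$\begin{aligned}
du&=db-e^{-\Gamma t/2}u^2\circ(dV-\alpha\,dt),\\
d\log\varphi_g&=\sum_k\big(\ell_k\,dY_k-\tfrac12\ell_k^2\,dt\big)+e^{-\Gamma t/2}u\circ(dV-\alpha\,dt).
\end{aligned} \tag{6}$$

Choose a linear map $\theta:Q\to A_1$ with $(\theta q,q)\in W$ for every $q\in Q$. Define
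$$f(x)=\frac{1-e^{-2x}}{2x},\qquad \Psi(q)=q\,f(\theta q).$$
Let $(z,q)$ start from zero and solve
$$dz=\sum_k(\ell_k+c_k\beta)\,dY_k,\qquad dq=e^{-\Gamma t/2}b^2\,dV. \tag{7}$$
Then $(z,q)\in\Lambda$. Define $\lambda$ and $\mu$ by
$$u=b-\Psi(q)+\mu,\qquad \log\varphi_g=z-\tfrac12\int_{t_0}^t\sum_k\ell_k^2\,ds+\lambda. \tag{8}$$
Both start from zero. By (6) they satisfy
$$\begin{aligned}
d\lambda&=e^{-\Gamma t/2}\big\{(u-b)\circ dV-u\alpha\,dt\big\},\\
d\mu&=e^{-\Gamma t/2}\big\{(\partial_{b^2}\Psi(q)-u^2)\circ dV+u^2\alpha\,dt\big\},
\end{aligned} \tag{9}$$
where $\partial_{b^2}$ is the derivative in the direction $b(t)^2$.

**Lemma 2.** *Equations (7)–(9) form a filter with state $(z,q,\lambda,\mu)\in\Lambda\times J\times J'$. It has dimension $D$ and determines $\varphi(t)$.*

*Proof.* Suppose that $\mu\in J'$, put $x=\theta q$, and compute modulo $J'$. By (3), $bq\equiv b^2x$ and $\theta(b^2)q\equiv b^2x$. Together with (5), this gives
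$$\partial_{b^2}\Psi(q)\equiv b^2\big(f(x)+xf'(x)\big)=b^2e^{-2x},$$
$$u^2\equiv b^2\big(1-2xf(x)\big)=b^2e^{-2x},\qquad u^2\alpha\equiv0 .$$
So the coefficients of the equation for $\mu$ lie in $J'$ whenever $\mu$ does. Their part of degree $k$ involves only parts of $\mu$ of lower degree. Induction on the degree therefore gives $\mu\in J'$.

It follows that $u-b\in J$ and $u\alpha\in J$, so $\lambda\in J$. Equations (7)–(9) are closed, and (8) recovers $\varphi(t)$ as a polynomial in the state. ∎

### 3.2 Reachable and distinguishable states

In this section $m'\ge1$ outputs are homodyned, and we consider only records with no click. Then
$$d\varphi=\widehat K\varphi\,dt+\sum_{i\le m'}M_i\varphi\circ dY_i,\qquad \widehat K=K-\tfrac12\sum_{i\le m'}M_i^2. \tag{10}$$

Give $a_S|g\rangle$ the *weight* $|S|$ and $a_S|e\rangle$ the weight $|S|-1$. The weight counts the photons that have left the system. An operator has weight $w$ if it raises weights by $w$. Thus $K$ has weight $0$, each $M_i$ has weight $1$, and $\widehat K-K$ has weight $2$.

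In the basis $|g\rangle,|e\rangle$, the matrix
$$U(s)=\begin{pmatrix}1&0\\ \beta(s)&e^{-\Gamma s/2}\end{pmatrix}$$
has weight $0$ and solves $\dot U=KU$. Hence $\varphi(t)$ lies in the affine space
$$\mathcal V_t=U(t)|g\rangle+\big(R_{\ge1}|g\rangle\oplus R_{\ge2}|e\rangle\big).$$
The space in parentheses is spanned by the basis vectors of positive weight. Direct multiplication gives
$$N_k(s):=U(s)^{-1}L_k(s)U(s)=\ell_k(s)+c_ke^{-\Gamma s/2}\big(\sigma_-+C(s)\big), \tag{11}$$
where $C=bh-b^2\sigma_+$. Let $\mathfrak l$ be the real Lie algebra generated by the $N_k(s)$. It is graded by weight.

**Lemma 3.** *The space $\mathfrak l|g\rangle$ contains $J|g\rangle\oplus J'|e\rangle$. It also contains $x|g\rangle-q|e\rangle$ for every $(x,q)\in\Lambda$. Its dimension is therefore at least $D$.*

*Proof.* The vectors $N_k(s)|g\rangle$ give the copy of $\Lambda$, in weight one.

The scalars $\ell_k$ are central. So $\mathfrak l$ contains all brackets of two or more elements of $\operatorname{span}\{\sigma_-+C(s)\}$. Letting $s\to t_0$ shows that this span contains $\sigma_-$, and hence every $C(s)$. For $x\in A$ we have
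$$[C,x\sigma_+]=-2bx\sigma_+,\qquad [C,xh]=-2b^2x\sigma_+,\qquad [C,x\sigma_-]=2bx\sigma_-+b^2xh .$$
In particular,
$$[C(s),C(s')]=2\big(b(s)b(s')^2-b(s')b(s)^2\big)\sigma_+ .$$
Further brackets with the $C(s)$ show that $J'\sigma_+\subset\mathfrak l$.

Since $J^2\subset J'$, induction on $p\ge1$ gives, modulo $J'\sigma_+$,
$$\operatorname{ad}C(s_p)\cdots\operatorname{ad}C(s_1)\,\sigma_-\equiv2^{p-1}b(s_1)\cdots b(s_{p-1})\big(2b(s_p)\sigma_-+b(s_p)^2h\big).$$
The right-hand sides thus lie in $\mathfrak l$, and applied to $|g\rangle$ they span $J|g\rangle$. The space $J|g\rangle\oplus J'|e\rangle$ lies in weights at least two, so the dimensions add. ∎

For the rest of this section we assume a condition on the detectors. It is automatic when $m'=m$.

**(B)** Every $N_k(s)$ lies in the span of the operators $U(s')^{-1}M_i(s')U(s')$, with $i\le m'$ and $s'\in\mathcal T$.

Let $\Phi(s,t;y)$ be the propagator of (10) for the increment path $y$. Let $\Phi_0(s,t)$ be the propagator for $y=0$, which is defined for all $s,t\in\mathcal T$. Fix $t\in\mathcal T$ and put
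$$X_i(s)=\Phi_0(t,s)M_i(s)\Phi_0(s,t).$$
Let $\mathfrak g$ be the Lie algebra generated by these operators. The matrices $e^{\eta X_i(s)}$, $\eta\in\mathbb R$, generate the connected Lie group $\mathcal G$ with Lie algebra $\mathfrak g$. This group preserves $\mathcal V_t$.

We have $\Phi_0(s,t)=U(s)U(t)^{-1}$ up to terms of positive weight. By (B), every $N\in\mathfrak l$ of weight $w$ therefore has a *lift*
$$\widetilde N=U(t)NU(t)^{-1}+(\text{terms of weight}>w)\ \in\mathfrak g. \tag{12}$$

**Lemma 4.** *Let $t'<t''$ lie in $\mathcal T$. Suppose that a polynomial vanishes at $\Phi_0(t,t'')\Phi(t'',t';y)\Phi_0(t',t)$ for a dense set of continuous paths $y$. Then it vanishes on $\mathcal G$.*

*Proof.* The operators $M_i(s)$ all commute, so the usual pathwise transformation of filtering theory applies. Writing $M\cdot y=\sum_iM_i(s)y_i(s)$, we have $\Phi(s,t';y)=e^{M\cdot y}\Xi(s)$, where
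$$\dot\Xi=e^{-M\cdot y}\big(\widehat K-\dot M\cdot y\big)e^{M\cdot y}\,\Xi,\qquad \Xi(t')=1 .$$
This expression is continuous under bounded pointwise convergence of $y$. The identity thus extends to all continuous paths, and then to step paths.

A jump of size $\eta$ in $y_i$ at time $s$ inserts the factor $e^{\eta M_i(s)}$. So the polynomial vanishes at
$$e^{\eta_pX_{i_p}(s_p)}\cdots e^{\eta_1X_{i_1}(s_1)}$$
whenever $t'<s_1<\dots<s_p<t''$. By analyticity it vanishes for all $(s_1,\dots,s_p)\in\mathcal T^p$. These products exhaust $\mathcal G$. ∎

We use the following theorem of Kusuoka [18]; see also [19, Theorem 3.1]. Let the components of a random vector lie in a finite sum of Wiener chaoses. If no nonzero polynomial vanishes at the vector almost surely, then its law is absolutely continuous.

**Lemma 5.** *The vector $\varphi(t)$ lies in any given set of Hausdorff dimension less than $D$ with probability zero.*

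*Proof.* Take $t'<t$, condition on $\varphi(t')$, and put $\psi=\Phi_0(t,t')\varphi(t')\in\mathcal V_t$. By Lemma 3 there are $D$ homogeneous elements $N\in\mathfrak l$ for which the vectors $N|g\rangle$ are independent. By (12), the lowest-weight part of $\widetilde N\psi$ is $U(t)N|g\rangle$. Hence $\dim\mathfrak g\psi\ge D$.

So there is a linear map $\pi:R^2\to\mathbb R^D$ such that $\pi(\mathcal G\psi)$ has nonempty interior. Sets of full Wiener measure are dense. By Lemma 4, no nonzero polynomial vanishes at $\pi\varphi(t)$ almost surely. The chaos expansion of $\varphi(t)$ ends at order $n$, because each $M_i$ raises the weight. Thus $\pi\varphi(t)$ has a density. The image under $\pi$ of a set of dimension less than $D$ is Lebesgue null. ∎

**Lemma 6.** *There is a time $t\in\mathcal T$ with the following property. If $\varphi,\varphi'\in\mathcal V_t$ and $p_t(\Theta\varphi)=p_t(\Theta\varphi')$ for all $\Theta\in\mathcal G$, then $\varphi=\varphi'$.*

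*Proof.* By Lemma 3 and (5), there are $N,N'\in\mathfrak l$, of weights $n$ and $n-1$, with
$$N|g\rangle=\omega|g\rangle,\qquad N'|g\rangle=x|g\rangle+\omega|e\rangle$$
for some $x\in R_{n-1}$. For $n=2$, the element $N'$ comes from $\Lambda$, since $Q=\mathbb R\omega$. Choose $t$ with $b(t)\ne0$ and $1+[b(t)x]\ne0$. This is possible because $b\to0$ at $t_0$.

*Step 1: the coefficients of $\omega$ are observable.* Weights are at most $n$, and at most $n-1$ in the $e$ component. So for every $\psi\in\mathcal V_t$,
$$e^{\eta\widetilde N}\psi=\psi+\eta\omega|g\rangle,\qquad \big(e^{\eta\widetilde N'}\psi\big)_e=\psi_e+\eta c\,\omega,$$
where $c=e^{-\Gamma t/2}(1+[b(t)x])\neq0$. The first formula gives
$$p_t\big(e^{\eta\widetilde N}\psi\big)=\frac{\|\psi_e\|_t^2}{\|\psi_g\|_t^2+\|\psi_e\|_t^2+2\eta[\psi_g]+\eta^2}.$$
Since $\|\psi_e\|_t\ge\|\beta(t)\|_t>0$, this function of $\eta$ determines $\|\psi_e\|_t$ and $[\psi_g]$. Both numbers therefore agree for $\Theta\varphi$ and $\Theta\varphi'$, for every $\Theta\in\mathcal G$. Replacing $\Theta$ by $e^{\eta\widetilde N'}\Theta$ in the equality of norms shows that $[\psi_e]$ agrees too.

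Put $\delta=\varphi-\varphi'$. The two functionals $\psi\mapsto[\psi_g]$ and $\psi\mapsto[\psi_e]$ vanish on $\mathcal G\delta$. By differentiation, they vanish on every product of elements of $\mathfrak g$ applied to $\delta$.

*Step 2: nothing else is hidden.* Suppose that $\delta\ne0$, and take the lowest-weight part of $U(t)^{-1}\delta$. Apply operators $N_k(s)$ to it for as long as a nonzero result is possible. Weights are bounded, so this ends at a nonzero homogeneous vector $\psi$ annihilated by every $N_k(s)$.

Applying the corresponding lifts to $\delta$ gives a vector whose lowest-weight part is $U(t)\psi$. Each of the two functionals is supported on a single weight, so both vanish on $U(t)\psi$.

Write $U(s)\psi=\psi_g|g\rangle+\chi(s)|e\rangle$. The equations $L_k(s)U(s)\psi=0$ read
$$\ell_k(s)\chi(s)=0,\qquad \ell_k(s)\psi_g+c_k\chi(s)=0. \tag{13}$$
Multiplying the second by $c_k$ and summing gives $\alpha\psi_g=-\Gamma\chi$. Hence
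$$\dot\chi=-\tfrac\Gamma2\chi-\alpha\psi_g=\tfrac\Gamma2\chi,$$
so $\chi(s)=e^{\Gamma(s-t)/2}\chi(t)$. The first equation in (13) now gives $R_1\chi(t)=0$, which means that $\chi(t)$ is a multiple of $\omega$. Since $[\chi(t)]=0$, we get $\chi=0$.

The second equation then gives $R_1\psi_g=0$, and $[\psi_g]=0$ forces $\psi_g=0$. Thus $\psi=0$, a contradiction. ∎

**Lemma 7.** *Under (A) and (B), every filter has dimension at least $D$.*

*Proof.* Let $Z$ be a filter of dimension $d$, and take $t$ from Lemma 6. For $s>t$ and a path $y$, put
$$p_{s,y}(\varphi)=p_s\big(\Phi(s,t;y)\varphi\big).$$
This is a rational function on $\mathcal V_t$ with positive denominator. Past and future increments are independent under Wiener measure. By Fubini's theorem, for almost every $y$,
$$p_{s,y}(\varphi(t))=H_{t,s}(Z_t,y)\quad\text{a.s.} \tag{14}$$
For each rational $s\in(t,t_1)$, choose a countable dense set of such paths.

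The chosen functions separate the points of $\mathcal V_t$. Indeed, suppose that they all agree at $\varphi$ and $\varphi'$. Clearing denominators and using Lemma 4 gives
$$p_s\big(\Phi_0(s,t)\Theta\varphi\big)=p_s\big(\Phi_0(s,t)\Theta\varphi'\big),\qquad \Theta\in\mathcal G .$$
Letting $s\downarrow t$ and applying Lemma 6 gives $\varphi=\varphi'$.

Each equality $p_{s,y}(\varphi)=p_{s,y}(\varphi')$ is equivalent to a polynomial equation in $(\varphi,\varphi')$. By the Hilbert basis theorem, finitely many of the chosen functions already separate points. Together they form an injective semialgebraic map, whose inverse is semialgebraic.

By (14), $\varphi(t)$ is therefore almost surely a piecewise Lipschitz function of $Z_t$. It lies in a fixed set of Hausdorff dimension at most $d$, and Lemma 5 gives $d\ge D$. ∎

### 3.3 Minimal filter for the case of homodyne detection measurements

Lemmas 2 and 7 identify the least dimension. It remains to compare it with the number of independent subfamilies.

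**Theorem 1.** *Assume (A), and let all outputs be homodyned as in section 2.2. The least dimension of a filter is $D=\dim\Lambda+\dim J+\dim J'$, and it is attained by (7)–(9). Moreover,*
$$D=n+2(I-r-1)-\Delta,\qquad 0\le\Delta\le(2r+1)F_{r+2}. \tag{15}$$
*If every pulse is a finite linear combination of Gaussians on $\mathcal T$, then $\Delta=0$.*

*Proof.* The first statement follows from Lemmas 2 and 7. By Lemma 1, $\dim A_{\ge2}=I-r-1$. Hence
$$\Delta=(n+\dim A_2-\dim\Lambda)+\dim(A_{\ge2}/J)+\dim(A_{\ge3}/J'), \tag{16}$$
and each of the three terms is nonnegative.

Let $\Lambda_0\subset R_1$ be spanned by the differences $\ell_k(s)/c_k-\ell_{k'}(s)/c_{k'}$. Then $\Lambda_0\oplus0\subset\Lambda$. Modulo $\Lambda_0$, each $\ell_k(s)/c_k$ equals $\alpha(s)/\Gamma$. So $R_1=\Lambda_0+A_1$, and $\dim\Lambda\ge n-r$. By (16) and (5),
$$\Delta\le\dim(A/J)+\dim(A/J')\le\dim(A/J)+\dim(A/J^2).$$
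Appendix A bounds the last two terms by $F_{r+2}$ and $2rF_{r+2}$. This proves (15).

In the Gaussian case, the functions $e^{\Gamma s/2}\xi_j(s)$ are combinations of functions $e^{\nu_i(s)}$, where the $\nu_i$ are distinct polynomials of degree two vanishing at $0$. Put $E_i(s)=\int_{t_0}^se^{\nu_i}$. Then
$$e^{\Gamma s/2}\ell_k=\sum_ie^{\nu_i}y_{ki},\qquad b=\sum_iE_ix_i,\qquad b^2=\sum_{i,j}E_iE_jx_ix_j,$$
with constant coefficients in $R_1$. By Appendix B, the functions
$$1,\qquad e^{\nu_i},\qquad E_i,\qquad E_iE_j\quad(i\le j) \tag{17}$$
are linearly independent. So the $y_{ki}$ span $R_1$, the $x_i$ span $A_1$, and
$$\Lambda=R_1\oplus A_2,\qquad W=A_1\oplus A_2 .$$
Thus $J=A_{\ge2}$, and (3) gives $J'=A_{\ge3}$. All three terms in (16) vanish. ∎

**Remark 1.** We have $I\ge2^r$, and the golden ratio is less than $2^{0.7}$. So (15) gives $D=n+2I-O(I^{0.7})$, with an absolute constant.

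**Remark 2.** The spaces $Q$, $J$ and $J'$ come from the saturation of the atom. If $\sigma_-$ is replaced by the annihilation operator $\hat a$ of an initially empty cavity, then (1) is solved by
$$\varphi=\exp\Big(z-\tfrac12\int_{t_0}^t\sum_k(\ell_k+c_k\beta)^2ds\Big)\,e^{\beta\hat a^*}|0\rangle .$$
The $n$ components of $z$ then suffice, whatever the pulses.

### 3.4 Minimal filter for the case of joint homodyne and photon-counting measurements

If all outputs are counted, a filter can store the click times and the detector labels. It then has dimension at most $n$. The next theorem shows that one homodyne detector is enough to make the dimension exponential.

**Theorem 2.** *Let the pulses be $n$ pairwise non-proportional Gaussians, distributed arbitrarily among the channels. Let output $1$ be homodyned, and let each other output be homodyned or counted. Suppose that $O_{1k}\ne0$ for all $k$ and that $\sum_kO_{1k}c_k\ne0$. Then the least dimension of a filter is $2^{n+1}-n-2$.*

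*Proof.* By (11),
$$e^{\Gamma s/2}U^{-1}M_1U=\sum_jO_{1,k(j)}\,e^{\Gamma s/2}\xi_j\,a_j+\Big(\sum_kO_{1k}c_k\Big)\big(\sigma_-+bh-b^2\sigma_+\big).$$
Since the functions (17) are independent, the span of these operators contains every $a_j$, and hence every $\sigma_-+C(s)$. So (B) holds. Here $r=n$ and $I=2^n$. Lemma 7 and Theorem 1 give the lower bound $D=2^{n+1}-n-2$.

Before the first click, $\varphi(t)\in\mathcal V_t$. After it, $\varphi(t)$ lies in $R_{\ge1}|g\rangle\oplus R_{\ge2}|e\rangle$. Both spaces have dimension $2^{n+1}-n-2$. So the positive-weight part of $\varphi(t)$, with one bit recording whether a click has occurred, is a filter of this dimension. ∎

**Remark 3.** The beam splitter of [5] meets the hypotheses whenever its reflection and transmission coefficients are both nonzero. For two distinct Gaussians, the least dimension is then four in both measurement schemes of [5].

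## 4 Examples

In this section all outputs are homodyned. If there is one photon in each channel and $r\ge2$, then
$$\Lambda=R_1\oplus Q. \tag{18}$$
Indeed, for each $j$ some $\xi_k$ is independent of $\xi_j$, and the span of the differences $\xi_j(s)a_j/c_j-\xi_k(s)a_k/c_k$ then contains $a_j$.

### 4.1 Two counter-propagating photons

Take $m=n=2$ and $k(j)=j$. Write
$$\varphi_g=1+z_1a_1+z_2a_2+z_3\omega,\qquad \varphi_e=\beta_1a_1+\beta_2a_2+z_4\omega .$$
The $\beta_j$ are deterministic, and (1) becomes
$$\begin{aligned}
dz_j&=\xi_j\,dY_j+\beta_j\,dV\qquad(j=1,2),\\
dz_3&=\xi_1z_2\,dY_1+\xi_2z_1\,dY_2+z_4\,dV,\\
dz_4&=-\big(\tfrac\Gamma2z_4+c_1\xi_1z_2+c_2\xi_2z_1\big)dt+\xi_1\beta_2\,dY_1+\xi_2\beta_1\,dY_2 .
\end{aligned} \tag{19}$$
With $w_j(t)=\int_t^{t_1}\xi_j^2$, the output is
$$P_e=\frac{w_2\beta_1^2+w_1\beta_2^2+z_4^2}{w_1w_2+w_2(z_1^2+\beta_1^2)+w_1(z_2^2+\beta_2^2)+z_3^2+z_4^2}.$$

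**Corollary 1.** *Under (A), the four-variable filter (19) is minimal, with one exception. If $t_0=-\infty$ and both pulses are proportional on $\mathcal T$ to*
$$\frac{e^{\Gamma t/2}}{(1+\zeta e^{\Gamma t})^2} \tag{20}$$
*for the same constant $\zeta$, then the least dimension is three.*

*Proof.* Here $Q=J=\mathbb R\omega$ and $J'=0$, so $D=\dim\Lambda+1$. If $r=2$, then (18) gives $D=4$.

Otherwise we may take $\xi_1=\xi_2=\xi$. Then $b=v\,(c_1a_1+c_2a_2)$, where $\dot v=-e^{\Gamma s/2}\xi$. The space $\Lambda$ contains $(a_1/c_1-a_2/c_2,0)$. Modulo this vector, its generators are
$$\big((\Gamma v-\dot v)\,a_1/c_1,\ 2c_1c_2v^2\omega\big).$$
So $\dim\Lambda=3$, unless $\Gamma v-\dot v$ is a constant multiple of $v^2$, in which case $\dim\Lambda=2$.

The nonconstant solutions of these logistic equations are the nonzero multiples of $e^{\Gamma s}/(1+\zeta e^{\Gamma s})$. They tend to zero at $t_0$ exactly when $t_0=-\infty$, and they correspond to the pulses (20). ∎

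### 4.2 Rising exponential pulse shape

Let each channel carry one photon, with $\xi_j\propto e^{\gamma_jt/2}$ on $(-\infty,0)$. The $j$-th coordinate of $b$ is then a multiple of $e^{(\gamma_j+\Gamma)t/2}$.

**(i)** For two photons, $D=3$ if $\gamma_1=\gamma_2=\kappa_1+\kappa_2$, and $D=4$ otherwise.

**(ii)** Suppose that at least two different bandwidths occur. List the distinct values of $\gamma_j+\Gamma$ and all sums of two of them, with repetition allowed. If the entries of this list are all different, then $W=A_1\oplus A_2$. By (16) and (18), $\Delta=0$.

**(iii)** If the $\gamma_j$ are distinct and form an arithmetic progression, then $\dim Q=2n-3$ and $\dim A_2=\binom n2$. The first two terms of (16) give $\Delta\ge(n-2)(n-3)$. So the correction in (15) cannot be dropped.

### 4.3 Gaussian pulse shape

Here $\Delta=0$, so the least dimension does not depend on the coupling strengths.

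**(i)** For $n$ distinct Gaussians, $D=2^{n+1}-n-2$. This includes the single-channel setting of [4].

**(ii)** Send each of $p$ distinct Gaussians from both ends of a waveguide. Then $n=2p$, $r=p$ and $I=3^p$, so $D=2(3^p-1)$. The conditional vector has $2\cdot4^p$ components.

**(iii)** For $n$ identical photons in $n$ channels, $I=n+1$ and $D=3n-2$.

**(iv)** Assign distinct Gaussians to the vertices of a simple graph. For each edge, send in its own channel a photon whose pulse is the difference of the Gaussians at the two ends. Then $I$ is the number of forests in the graph. Counting forests is #P-hard [20], so computing the least dimension from a list of pulses is #P-hard as well.

## 5 Conclusion

We have determined the least dimension of an exact homodyne filter for a two-level atom driven by photons satisfying (A). Up to a correction of lower order, it is the number of photons plus twice the number of independent subfamilies of their pulses. For the model of [5] it is four, or three for the pulses (20). For distinct Gaussians, no piecewise Lipschitz change of variables avoids exponential growth.

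These results concern exact filters and lossless detection. They do not bound the size of approximate filters, and they do not cover complex or non-analytic pulses.

## Appendix A

We prove that $\dim(A/J)\le F_{r+2}$ and $\dim(A/J^2)\le2rF_{r+2}$. The leading monomials below are those that link arc spaces to the Rogers–Ramanujan identities [21, 22].

The coordinates of $b$ in a basis of $A_1$ are $r$ linearly independent analytic functions. Their Wronskian is therefore nonzero at some $s_0$. So there is a basis $x_0,\dots,x_{r-1}$ of $A_1$ with
$$b(s)=\sum_{i=0}^{r-1}b_i(s)x_i,\qquad b_i(s)=(s-s_0)^i+O\big((s-s_0)^{i+1}\big).$$

Regard $A$ as a quotient of $\mathbb R[x_0,\dots,x_{r-1}]$. For $0\le k\le2r-2$, let $q_k$ be the coefficient of $(s-s_0)^k$ in $b(s)^2$, computed in this polynomial ring. Its image in $A$ lies in $Q$, and
$$q_k=\sum_{i+j=k}x_ix_j+(\text{terms }x_ix_j\text{ with }i+j<k).$$
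Order monomials by degree, then by the sum of their indices, then by minus the sum of the squared indices, and finally lexicographically. In this monomial order, the leading monomial of $q_k$ is $x_{\lfloor k/2\rfloor}x_{\lceil k/2\rceil}$. Call these $2r-1$ monomials *pairs*.

The space $A/J$ is spanned by the monomials divisible by no pair. These correspond to the subsets of $\{0,\dots,r-1\}$ with no two consecutive elements, of which there are $F_{r+2}$.

The ideal $J^2$ contains the images of all products $q_kq_{k'}$. So $A/J^2$ is spanned by the monomials divisible by no product of two pairs. Such a monomial either is divisible by no pair, or is a pair times a monomial divisible by no pair. There are at most $2rF_{r+2}$ of them. ∎

## Appendix B

We prove that the functions (17) are linearly independent, by the classical method of Liouville and Ostrowski. Let $\mathbb F$ be the field generated over $\mathbb C(s)$ by the $e^{\nu_i}$. It is closed under differentiation.

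The functions $e^\nu$, for distinct polynomials $\nu$ vanishing at $0$, are linearly independent over $\mathbb C(s)$. Hence each homomorphism $\rho$ from the additive group generated by the $\nu_i$ to $\mathbb C^\times$ defines an automorphism $e^\nu\mapsto\rho(\nu)e^\nu$ of $\mathbb F$. This automorphism commutes with differentiation.

Suppose that $\sum_i\lambda_ie^{\nu_i}$, with constant $\lambda_i$, has an antiderivative in $\mathbb F$. Then so does $\sum_i\lambda_i\rho(\nu_i)e^{\nu_i}$ for every $\rho$. The maps $\rho\mapsto\rho(\nu_i)$ are distinct characters and hence linearly independent. So each $\lambda_ie^{\nu_i}$ has an antiderivative in $\mathbb F$. By Liouville's theorem a Gaussian has no elementary antiderivative [23], and thus every $\lambda_i=0$.

It follows that $1$ and the $E_i$ are linearly independent over $\mathbb F$. Otherwise take a relation $\sum_if_iE_i\in\mathbb F$ with as few nonzero $f_i\in\mathbb F$ as possible, one of them equal to $1$. Differentiation gives the shorter relation $\sum_if_i'E_i\in\mathbb F$. So all the $f_i$ are constant, which contradicts the previous paragraph.

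Finally, suppose that
$$\sum_{i,j}\lambda_{ij}E_iE_j+\sum_i\lambda_iE_i\in\mathbb F,$$
with constant coefficients and $\lambda_{ij}=\lambda_{ji}$. Differentiating and comparing the coefficients of $E_j$ gives $\sum_i\lambda_{ij}e^{\nu_i}=0$. So all $\lambda_{ij}$ vanish, and then all $\lambda_i$ vanish. Since $1$ and the $e^{\nu_i}$ are independent, so are the functions (17). ∎

## References

1. V. P. Belavkin, Quantum stochastic calculus and quantum nonlinear filtering. J. Multivariate Anal. 42 (1992).
2. J. E. Gough, M. R. James, H. I. Nurdin, J. Combes, Quantum filtering for systems driven by fields in single-photon states or superposition of coherent states. Phys. Rev. A 86, 043819 (2012).
3. B. Q. Baragiola, J. Combes, Quantum trajectories for propagating Fock states. arXiv:1704.00101.
4. H. Song, G. Zhang, Z. Xi, Continuous-mode multi-photon filtering. arXiv:1307.7367.
5. Z. Dong, G. Zhang, N. H. Amini, Quantum filtering for a two-level atom driven by two counter-propagating photons. arXiv:1903.05307.
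6. A. Dąbrowska, G. Sarbicki, D. Chruściński, Quantum trajectories for a system interacting with environment in N-photon state. arXiv:1808.07398.
7. A. Dąbrowska, G. Sarbicki, Quantum trajectories and output field properties for two-photon input field. arXiv:2409.07428.
8. T. Grigoletto, C. Pellegrini, F. Ticozzi, Quantum model reduction for continuous-time quantum filters. arXiv:2501.13885.
9. H. J. Sussmann, Existence and uniqueness of minimal realizations of nonlinear systems. Math. Systems Theory 10 (1977).
10. M. Chaleyat-Maurel, D. Michel, Des résultats de non existence de filtre de dimension finie. Stochastics 13 (1984).
11. N. H. Amini, J. E. Gough, The estimation Lie algebra associated with quantum filters. arXiv:1804.10575.
12. A. Sarlette, P. Rouchon, Deterministic submanifolds and analytic solution of the quantum stochastic differential master equation describing a monitored qubit. J. Math. Phys. 58, 062106 (2017).
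13. A. Sarlette, C. Elouard, P. Rouchon, Confinement to deterministic manifolds and low-dimensional solution formulas for continuously measured quantum systems. arXiv:2503.08296.
14. J. Emerson, Finite realizations and effective memory in nonlinear quantum filtering. arXiv:2609.09663.
15. A. Postnikov, B. Shapiro, M. Shapiro, Algebras of curvature forms on homogeneous manifolds. arXiv:math/9901075.
16. L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press (1998).
17. H. Kunita, *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press (1990).
18. S. Kusuoka, On the absolute continuity of the law of a system of multiple Wiener integral. J. Fac. Sci. Univ. Tokyo Sect. IA Math. 30 (1983).
19. I. Nourdin, D. Nualart, G. Poly, Absolute continuity and convergence of densities for random vectors on Wiener chaos. Electron. J. Probab. 18 (2013).
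20. F. Jaeger, D. L. Vertigan, D. J. A. Welsh, On the computational complexity of the Jones and Tutte polynomials. Math. Proc. Cambridge Philos. Soc. 108 (1990).
21. B. Feigin, A. Stoyanovsky, Quasi-particles models for the representations of Lie algebras and geometry of flag manifold. arXiv:hep-th/9308079.
22. C. Bruschek, H. Mourtada, J. Schepers, Arc spaces and the Rogers–Ramanujan identities. Ramanujan J. 30 (2013).
23. M. Rosenlicht, Integration in finite terms. Amer. Math. Monthly 79 (1972).
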